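\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{natbib}

\newcommand{\eps}{\varepsilon}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FNR}{\mathrm{FNR}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{\bf\Large Sequential Control of False Discovery and Nondiscovery Rates Using Only Fixed Sample $p$-Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sequential multiple testing procedures are usually assembled from single-stream sequential tests, so every data stream pays the full price of being examined repeatedly. We show that for independent streams this is unnecessary. We give a randomized procedure that needs only ordinary fixed sample $p$-values, allows an unlimited number of looks, drops streams with irrevocable decisions, and controls both the false discovery rate (FDR) and the false nondiscovery rate (FNR) in finite samples. The penalty for the $n$th look is shared among the $s$ hypotheses decided together: the Benjamini--Hochberg critical value is multiplied by roughly $n^{-1/s}$, and is almost unchanged when $s$ is large compared with $\log n$. A converse shows that no procedure can have essentially larger critical values. In exponential families the procedure keeps pace with an oracle test that knows the distribution of the effects, and for normal data it divides Farrell's iterated logarithm delay by the number of signals, which is optimal. We also show that the error bounds stated by Bartroff and Song for their sequential procedure under independence do not hold in general.
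\end{abstract}

\section{Introduction}\label{sec:intro}

The step-up procedure of \citet{BH95}, or BH procedure, is the standard way of controlling the false discovery rate (FDR) when many hypotheses are tested at once. In drug safety surveillance, online experimentation and multistage screening, the data for each hypothesis arrive as a stream, and one would like to decide each hypothesis and stop sampling its stream as early as possible. \citet{BS20} asked for a procedure for this setting that is as flexible as BH and controls both FDR and its type~II analog, the false nondiscovery rate (FNR). Their Sequential BH Procedure applies a step-up rule to one sequential test per stream.

Other general purpose procedures have the same architecture. They combine sequential or group sequential tests \citep{Sarkar19,HB24}, always valid $p$-values \citep{Malek17,JJ18,Johari22,TGH26}, or e-processes \citep{XWR21,WR22,WDR25,Lin26}. A hypothesis is rejected only after its own stream has crossed a boundary that is valid over all looks. Choosing this boundary in advance amounts to guessing the effect sizes, and with an unbounded horizon no choice avoids the iterated logarithm delay found by \citet{Farrell64}.

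Our goal is to determine what repeated looks really cost under FDR and FNR control. Section~\ref{sec:ex} describes the main obstacle, which also invalidates the bounds stated under independence by \citet{BS20}. In Section~\ref{sec:main} we introduce the \emph{Repeated BH Procedure} and show that it controls both error rates for independent streams. Its inputs are $p$-values that are valid at each look separately, and nothing is assumed about their dependence over time. With $K$ streams and nominal level $\alpha$, it rejects any $s$ active hypotheses whose $p$-values at look $n$ are at most $\mu\alpha/K$, where $\mu<s$ is roughly the solution of
\begin{equation}\label{rough}
s\log(s/\mu)-s+\mu=\log n.
\end{equation}
Section~\ref{sec:rej} shows that \eqref{rough} marks the limit of what any procedure can do. Section~\ref{sec:imp} gives closed-form critical values and two results on sample size.

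The closest earlier result is that of \citet{PZB09}, who observed that unadjusted interim analyses have asymptotically no effect on FDR as $K\to\infty$. Their result excludes the global null, and it has all streams stop together with only the last analysis counting. Here the guarantees hold for every $K$ and every configuration, and decisions accumulate over infinitely many looks. Our use of randomization comes from differential privacy. Randomized thresholds protect adaptive analyses in \citet{Dwork15}, and the idea that a data point is charged only at the step that removes it is due to \citet{Gupta10}; see also \citet{KMS21}. We combine this idea with a stream-by-stream decomposition of FDR as in \citet{BY01}, and with a particular randomization that attains \eqref{rough}. The left side of \eqref{rough} is the Poisson form of the statistic of \citet{BJ79}.

A related line of work pools information across streams through a model. \citet{HeB21} and \citet{LS26} obtain asymptotically optimal common stopping times for simple hypotheses. \citet{RDB23} estimate a two-group model and control FDR and FNR asymptotically, and \citet{DH26} pool known likelihood ratios to control the familywise error rate. The error control proved below requires no model of this kind.

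\section{Motivating Example: Repeated Looks at a Step-Up Boundary}\label{sec:ex}

The difficulty with sequential step-up rules is that a group of streams may be one member short of rejection. Every true null hypothesis then has a chance to complete the group. If none does, the chance has been used without producing any discoveries to offset it.

This already happens with valid sequential tests. Say that a stream is at \emph{level $s$} if its statistic meets the critical value $B_s$ of \citet{BS20}, which a true null may reach with probability $s\alpha/K$. Take $K$ independent streams with one false null. The false null is at level 2, but not level 1, at time 1, and is at no level afterward. Each true null is at level 2, but not level 1, at time 1 only with probability $\alpha/K$. It is at level 1 at time 3 only with probability $\alpha/K$, and otherwise it reaches no level. If some true null is of the first kind, then the rejective Sequential BH Procedure has false discovery proportion at least $1/2$. If none is of the first kind and some are of the second, the proportion is 1. Hence
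\[
\liminf_{K\to\infty}\FDR\ge(1-e^{-\alpha})(1/2+e^{-\alpha}),
\]
which exceeds $.07$ when $\alpha=.05$.

For the version with early acceptance and nominal FNR level $\beta$, take $K=2$. After time 1, let the false null fall to the lowest critical value $A_1$ at time 2 with probability $\beta/2$, and otherwise rise to $B_1$ at time 3. Let the true null fall to $A_1$ at time 3 unless it is at level 1. The required marginal error bounds hold, but
\[
\FDR=\frac\alpha2\cdot\frac12+\frac\alpha2\left\{\Big(1-\frac\beta2\Big)\frac12+\frac\beta2\right\}=\frac\alpha2+\frac{\alpha\beta}{8},
\]
whereas the stated bound is $\alpha/2$. So the independence parts of Theorems~3.1 and 4.1 of \citet{BS20} fail for general statistics, and with them the conjectured extension to positive dependence. The proof treats the number of hypotheses rejected along with a given one as independent of its stream, but this number depends on \emph{when} the stream crosses. Their bounds under arbitrary dependence are not affected.

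With fixed sample $p$-values the effect is much stronger. Apply a step-up rule to the active streams at each look $n$, with critical values $\alpha_{n,1}<\alpha_{n,2}<\cdots$. Suppose there are two false nulls, both with $p$-value $\alpha_{n,3}$ at every look, and that the true nulls have independent uniform $p$-values at all looks. If $\sum_n\alpha_{n,3}=\infty$, a true null is eventually rejected and $\FDR\ge1/3$. This seems to rule out critical values like those in \eqref{rough}. The remedy is to reject \emph{more} often. If an incomplete group is rejected at random at a suitable rate, it will usually be gone before a true null can complete it.

\section{Control of FDR and FNR}\label{sec:main}

\subsection{Notation and Setup}

Write $[K]=\{1,\ldots,K\}$. Stream $k\in[K]$ consists of data $X_1^{(k)},X_2^{(k)},\ldots$ governed by a parameter $\theta^{(k)}$, for which there are disjoint null and alternative hypotheses $H^{(k)}$ and $G^{(k)}$. The null is \emph{true} if $\theta^{(k)}\in H^{(k)}$ and \emph{false} if $\theta^{(k)}\in G^{(k)}$. Let $K_0$ and $K_1$ be the numbers of true and false nulls. The streams are examined at looks $n=1,2,\ldots$, and a stream is \emph{active} until its null hypothesis is rejected or accepted. Let $R_n$ and $S_n$ be the numbers of rejections and acceptances made up to and including look $n$. Let $V_n$ be the number of true nulls rejected, and $U_n$ the number of false nulls accepted, by then. For $n\le\infty$ define
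\[
\FDR_n=E\left(\frac{V_n}{R_n\vee1}\right),\qquad \FNR_n=E\left(\frac{U_n}{S_n\vee1}\right).
\]

At look $n$ the data so far available from stream $k$ yield a $p$-value $p_n^{(k)}$ for $H^{(k)}$ and a $p$-value $q_n^{(k)}$ for $G^{(k)}$. We assume that for each fixed $n$ and all $u\in[0,1]$,
\begin{equation}\label{valid}
P(p_n^{(k)}\le u)\le u\ \mbox{ if }\theta^{(k)}\in H^{(k)},\qquad
P(q_n^{(k)}\le u)\le u\ \mbox{ if }\theta^{(k)}\in G^{(k)}.
\end{equation}
The streams may differ in type, dimension and sample size, and different tests may be used at different looks.

Let $I(s,\mu)=s\log(s/\mu)-s+\mu$ be the Kullback--Leibler information between Poisson distributions with means $s$ and $\mu$. Fix $\alpha,\beta\in(0,1)$, a small $\eta>0$, and numbers $\mu_{n,s}$, $n,s\ge1$, such that
\begin{equation}\label{cond}
0<\mu_{n,s}\le s,\qquad \mu_{n,s}\le\mu_{n,s+1},\qquad \sum_{n}\sum_s s\,e^{-I(s,\mu_{n,s})}\le\eta.
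\end{equation}
The critical values are $\alpha_{n,s}=\mu_{n,s}\alpha/K$ and $\beta_{n,s}=\mu_{n,s}\beta/K$. For integers $N\ge0$ define
\begin{equation}\label{h}
h_{n,s}(N)=\begin{cases}
0,&N<\mu_{n,s},\\
\prod_{i=N}^{s-1}(\mu_{n,s}/i),&\mu_{n,s}\le N<s,\\
1,&N\ge s.
\end{cases}
\end{equation}
This is a nondecreasing function of $N$ with values in $[0,1]$.

\subsection{The Repeated BH Procedure}\label{sec:proc}

All streams are active at the start. Look $n=1,2,\ldots$ consists of the following steps.

\begin{enumerate}
\item Sample the active streams up to look $n$.
\item\label{st:rej} For each $s\in[K]$, let $N_{n,s}$ be the number of active streams with $p_n^{(k)}\le\alpha_{n,s}$, and \emph{flag} $s$ with probability $h_{n,s}(N_{n,s})$, using independent randomizations. Let $\sigma_n$ be the largest flagged index, or 0 if there is none. If $\sigma_n>0$, reject every active $H^{(k)}$ with $p_n^{(k)}\le\alpha_{n,\sigma_n}$.
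\item\label{st:acc} Treat the streams that are still active in the same way, with $q_n^{(k)}$ and $\beta_{n,s}$ in place of $p_n^{(k)}$ and $\alpha_{n,s}$, obtaining an index $\tau_n$. If $\tau_n>0$, accept every active $H^{(k)}$ with $q_n^{(k)}\le\beta_{n,\tau_n}$.
\item Stop if no stream is active, and otherwise go on to look $n+1$.
\end{enumerate}

We make four remarks before stating the main result.

\begin{enumerate}[(A)]
\item\label{rem:prompt} An index with $N_{n,s}\ge s$ is always flagged. So on every outcome, for all $n$ and $s\in[K]$,
\begin{equation}\label{prompt}
\mbox{fewer than $s$ streams with $p_n^{(k)}\le\alpha_{n,s}$ are active after look $n$,}
\end{equation}
and likewise for $q_n^{(k)}$ and $\beta_{n,s}$.

\item A flagged index has $N_{n,s}\ge\mu_{n,s}$, so a batch of $N$ rejections has all its $p$-values at most $N\alpha/K$. The randomization therefore never rejects a hypothesis that the unadjusted BH critical values would retain at that look.

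\item\label{rem:record} Call $(\sigma_1,\tau_1,\sigma_2,\tau_2,\ldots)$ the \emph{record}. Under any fixed record, the fate of a stream is determined by its own data. We may let a stream's $p$-values depend on the earlier part of the record, and weaken \eqref{valid} to the requirement that for every fixed record $w$ and every true null,
\begin{equation}\label{valid2}
P(\mbox{under $w$, stream $k$ enters step \ref{st:rej} of look $n$ active and $p_n^{(k)}\le u$})\le u,
\end{equation}
with the analogous requirement at step~\ref{st:acc} for every false null. This is used in Section~\ref{sec:exp}.

\item\label{rem:omit} Any pairs $(n,s)$ may be omitted, meaning that they are never flagged. They then drop out of \eqref{cond} and \eqref{prompt}. This covers truncated sampling and minimum batch sizes.
\end{enumerate}

Our main result follows. All proofs are in the Appendix.

\begin{theorem}\label{thm:main}
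Assume \eqref{cond} and either \eqref{valid} or the conditions in Remark~(\ref{rem:record}). If each stream with a true null is independent of the collection of all other streams, then the Repeated BH Procedure satisfies
\[
\FDR_n\le(1+\eta)\frac{K_0}{K}\alpha\qquad\mbox{for all }n\le\infty.
\]
If each stream with a false null is independent of the collection of all other streams, then
\[
\FNR_n\le(1+\eta)\frac{K_1}{K}\beta\qquad\mbox{for all }n\le\infty.
\]
\end{theorem}

Dividing the nominal levels by $1+\eta$ thus gives control at any prescribed levels.

The next theorem addresses two practical concerns. Part (a) bounds the false discoveries at all looks simultaneously, so it applies when the study is ended at a time chosen from the data. Part (b) allows local dependence between streams. Both parts have exact analogs for false acceptances.

\begin{theorem}\label{thm:ext}
Assume \eqref{cond} and either \eqref{valid} or the conditions in Remark~(\ref{rem:record}).
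\begin{enumerate}[(a)]
\item Under the first independence condition of Theorem~\ref{thm:main}, for any $\eps>0$ and $\delta\in(0,1)$, with probability at least $1-\delta-2\eta$,
\[
V_n\le e^\eps\alpha R_n+2\left\lceil\eps^{-1}\log\{(R_n+2)^2/\delta\}\right\rceil\qquad\mbox{for all }n.
\]
\item Suppose that each stream $k$ with a true null is independent of the collection of streams outside some set $J_k\ni k$ with $|J_k|\le D$. If $s/\mu_{n,s}\le\kappa$ for all pairs $(n,s)$ that are not omitted, then $\FDR_n\le\kappa^D\alpha K_0/K+2\eta$ for all $n\le\infty$.
\end{enumerate}
\end{theorem}

\section{A Rejective Version and Optimality of the Critical Values}\label{sec:rej}

Deleting step~\ref{st:acc} gives the \emph{rejective} Repeated BH Procedure, which needs no alternative hypotheses. It is the case $q_n^{(k)}\equiv1$, so the FDR bounds above apply.

Now consider any rule, randomized or not, that makes irrevocable rejections on the basis of the $p$-values and keeps all other streams active. Call it \emph{prompt} if it satisfies \eqref{prompt}. The next theorem shows that the series condition in \eqref{cond} is necessary for a prompt rule to control FDR, apart from powers of the batch size.

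\begin{theorem}\label{thm:lower}
Fix $\alpha\in(0,1)$ and numbers $0<\mu_{n,s}\le s$, and let $\alpha_{n,s}=\mu_{n,s}\alpha/K$. Suppose that for every $K$ there is a prompt rule with $\FDR_n\le\alpha$ for all $n$ and all independent streams whose $p_n^{(k)}$ satisfy \eqref{valid}. Then for every integer $\bar s>1/(1-\alpha)$,
\begin{equation}\label{nec}
\sum_n\max_{s\le\bar s}e^{-I(s,\mu_{n,s})}\le4e\sqrt{\bar s}\,\log\bar s.
\end{equation}
\end{theorem}

To compare the two conditions, fix $\eps>0$ and any batch sizes $s_n=n^{o(1)}$. By \eqref{nec}, at most $N^{1-\eps+o(1)}$ of the looks $n\le N$ can have $I(s_n,\mu_{n,s_n})\le(1-\eps)\log n$. On the other hand, \eqref{cond} holds if $I(s,\mu_{n,s})=(1+\eps)\log n+3\log s+C$ with $C$ large. So up to the factor $1+\eta$, which can be taken arbitrarily close to 1, the best critical values are described by $I(s,\mu)\sim\log n$. There are three regimes.
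\begin{itemize}
\item For fixed $s$, $\mu=n^{-1/s+o(1)}$.
\item If $(\log n)/s\to x\in(0,\infty)$, then $\mu/s$ tends to the root $\rho\in(0,1)$ of $\rho-1-\log\rho=x$.
\item If $(\log n)/s\to0$, then $\mu/s\to1$, and the unadjusted BH critical values are recovered.
\end{itemize}

\section{Implementation}\label{sec:imp}

\subsection{Closed-Form Critical Values}

Choose weights $\gamma_n>0$ with $\sum_n\gamma_n\le\eta\le1/3$, and set
\begin{equation}\label{closed}
L_{n,s}=\log\frac{s^2(s+1)}{\gamma_n},\qquad
\mu_{n,s}=s\exp\left\{-\frac{L_{n,s}}{s}-\sqrt{\frac{2L_{n,s}}{s}}\right\}.
\end{equation}
In the results of this section no pairs $(n,s)$ are omitted.

\begin{lemma}\label{lem:closed}
The values \eqref{closed} satisfy \eqref{cond} and $\mu_{n,s}\ge s-\sqrt{2sL_{n,s}}$. With these values, for every $y\ge0$, at most $y+\sqrt{2yL_{n,K}}+2L_{n,K}$ streams with $p_n^{(k)}\le y\alpha/K$ are active after look $n$.
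\end{lemma}

For example, take $\gamma_n=.1/\{n(n+1)\}$ and $n=100$. For $s=10$, $10^2$, $10^3$ and $10^4$, the ratio $\mu_{n,s}/s$ is about $.02$, $.38$, $.75$ and $.91$. Splitting $\alpha$ over the looks in the same proportions would give $.0001$.

The lemma gives a comparison with the fixed sample BH procedure whose sample size is chosen in hindsight. Suppose BH at level $\alpha'<\alpha$, applied to the $p$-values of all $K$ streams at look $n$, would make $r$ rejections, with $r\ge L_{n,K}$. Taking $y=r\alpha'/\alpha$ shows that the rejective procedure has by then made a fraction at least
\[
1-\alpha'/\alpha-4\sqrt{L_{n,K}/r}
\]
of those same rejections. This holds on every outcome, for all $n$ and $\alpha'$ at once.

\subsection{Exponential Families}\label{sec:exp}

When the null distribution of a whole stream is known, Remark~(\ref{rem:record}) gives a stronger conclusion. Let the streams be independent, each consisting of i.i.d.\ observations with density $\exp\{\theta^{(k)}x-\psi(\theta^{(k)})\}$ from a regular one-parameter exponential family. We test
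\[
H^{(k)}:\theta^{(k)}\le\theta_0\qquad\mbox{vs.}\qquad G^{(k)}:\theta^{(k)}\ge\theta_1,
\]
where $\theta_0\le\theta_1$. If $\theta_0=\theta_1$, take $G^{(k)}$ to be $\theta^{(k)}>\theta_0$. Let look $n$ occur at sample size $t_n$, let $Z_n^{(k)}$ be the sum of the first $t_n$ observations, and write
\[
\ell_n(\theta,\theta';z)=\exp\{(\theta-\theta')z-t_n[\psi(\theta)-\psi(\theta')]\}
\]
for the likelihood ratio. If $Z_n^{(k)}=z\ge t_n\psi'(\theta_0)$, put
\begin{equation}\label{adj}
p_n^{(k)}=P_{\theta_0}(\mbox{a stream is active under the record so far, and }Z_n\ge z),
\end{equation}
with the record held fixed. Otherwise put $p_n^{(k)}=1$. Define $q_n^{(k)}$ in the same way, using $\theta_1$ and reversing the inequalities. These are the usual group sequential crossing probabilities, and they can be computed by recursive numerical integration.

An oracle who knows the values $\theta^{(1)},\ldots,\theta^{(K)}$, but not which stream has which value, can form the mixture likelihood ratios
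\[
M_n^+(z)=\frac1K\sum_{k:\,\theta^{(k)}\ge\theta_0}\ell_n(\theta^{(k)},\theta_0;z),\qquad
M_n^-(z)=\frac1K\sum_{k:\,\theta^{(k)}\le\theta_1}\ell_n(\theta^{(k)},\theta_1;z).
\]

\begin{theorem}\label{thm:oracle}
These $p$-values satisfy the conditions in Remark~(\ref{rem:record}), so Theorem~\ref{thm:main} applies. Use \eqref{closed}, fix $\eps,\delta\in(0,1)$, and let $Y_n=(2n+1)\log(K+1)+\log\{1/(\delta\gamma_n)\}$. For every $(\theta^{(1)},\ldots,\theta^{(K)})$, with probability at least $1-\delta$ the following holds for all $n$: fewer than $50Y_n/\eps^2$ of the streams active after look $n$ satisfy
\begin{equation}\label{orstop}
M_n^+(Z_n^{(k)})\ge(1+\eps)/\alpha\qquad\mbox{or}\qquad M_n^-(Z_n^{(k)})\ge(1+\eps)/\beta.
\end{equation}
\end{theorem}

Suppose the oracle stops each stream as soon as \eqref{orstop} holds. Take $\gamma_n=\eta/\{n(n+1)\}$ and fix $\eps,\delta,\eta$. Then, with the stated probability, all but $O(n^2\log(K+1))$ of the streams that the oracle stops by look $n$ are stopped at least as early by the Repeated BH Procedure. This is so for every distribution of effects, sparse or dense.

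To interpret the benchmark, suppose each stream has either $\theta^{(k)}=\theta_0$ or a false null. Then $M_n^+\ge1/\alpha$ says that, given its own data, a randomly chosen stream has a true null with posterior probability at most $\alpha K_0/K$. Now give the Sequential BH or e-BH procedure the ideal statistic $\Lambda$, the average of the likelihood ratios of the $K_1$ actual alternatives, with the usual critical values $K/(s\alpha)$. If that procedure makes $R$ rejections, $V$ of them false, then each occurs when $\Lambda\ge K/(R\alpha)$. At that moment
\[
M_n^+=\frac{K_0}{K}+\frac{K_1}{K}\Lambda\ge\frac{K_0}{K}+\frac{1-V/R}{\alpha},
\]
which is at least $1/\alpha$ whenever $V/R\le\alpha K_0/K$. In that case the oracle with $\eps=0$ stops each of these streams no later than the ideally tuned procedure does.

\subsection{Normal Data and the Iterated Logarithm}

Let the streams be independent with i.i.d.\ $N(\theta^{(k)},1)$ observations, and test $H^{(k)}:\theta^{(k)}\le0$. \citet{Farrell64} showed that a single-stream test needs about
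\[
t(\theta)=2\theta^{-2}\log\log(1/\theta)
\]
observations to detect a mean $\theta$, along some sequence $\theta\downarrow0$. The next theorem is the version of this result for several streams. We use the rejective procedure with the ordinary $p$-values $1-\Phi(Z_n^{(k)}/\sqrt{t_n})$, where $\Phi$ is the standard normal c.d.f. We take $t_n=\lceil\exp\{n/\log(n+2)\}\rceil$, and \eqref{closed} with $\gamma_n$ proportional to $1/\{n\log^2(n+1)\}$.

\begin{theorem}\label{thm:lil}
Fix $K\ge K_1\ge1$. Let $K_1$ streams, the signals, have mean $\theta$, let the others have mean 0, and let $\theta\downarrow0$.
\begin{enumerate}[(a)]
\item For $c>1$ and $s\in[K_1]$, with probability tending to 1 the procedure leaves fewer than $s$ signals unrejected at sample size $c\,t(\theta)/s$.
\item For $c<1$ and any procedure with irrevocable rejections and $\FDR_\infty\le\alpha$ under the global null, the probability of some rejection by sample size $c\,t(\theta)/K_1$ has lower limit at most $\alpha$.
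\item Suppose a procedure rejects $H^{(k)}$ only after a level $\alpha$ sequential test based on stream $k$ alone has done so. For $c<1$, the probability that it rejects a given signal by sample size $c\,t(\theta)$ has lower limit at most $\alpha$.
\end{enumerate}
\end{theorem}

Thus the first true discovery comes by about $t(\theta)/K_1$, with the best possible constant, and half of the signals are found in at most about twice that time. Part (c) covers step-up rules applied to single-stream sequential tests, always valid $p$-values or e-processes.

\section{Discussion}

For independent streams, sequential control of FDR and FNR does not require sequential tests. The cost of looking is paid once per batch of decisions, and Theorems~\ref{thm:main} and \ref{thm:lower} identify that cost. Since nothing is assumed about dependence over looks, $n$ may also index different analyses of the same data, such as different tests or covariate adjustments.

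The procedure has three limitations. First, it is meant for problems with many decisions. For very small batches \eqref{closed} is conservative, and a well chosen sequential test will often be faster; we have not studied the crossover by simulation. Second, some independence is essential. If all streams are copies of one true null stream whose $p$-values are independent and uniform over looks, then any prompt rule with $\sum_n\alpha_{n,K}=\infty$ has $\FDR_\infty=1$. Theorem~\ref{thm:ext}(b) shows that local dependence does little harm if only indices $s$ large compared with $D^2L_{n,s}$ are used. Third, the procedure is randomized. Section~\ref{sec:ex} shows that the randomization cannot simply be deleted, and we do not know whether a deterministic rule with memory can attain the same critical values.

\section*{Appendix: Proofs}

\subsection*{Proof of Theorem~\ref{thm:main}}

The decisions change only finitely often, so by bounded convergence it suffices to treat a finite number $\bar n$ of looks. Number the decision steps $j=1,\ldots,2\bar n$, so that odd steps reject and even steps accept. Write $h_{j,s}$ and $\mu_{j,s}$ for the values at the look containing step $j$, and put $h_{j,0}\equiv1$.

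Fix a record $w\in\{0,\ldots,K\}^{2\bar n}$. The counts $N_{j,s}$ under $w$ are functions of $w_1,\ldots,w_{j-1}$ and the data $X$; put $N_{j,0}=0$. Given $X$, the procedure produces $w$ with probability
\[
P(w\mid X)=\prod_jf_j,\qquad f_j=h_{j,w_j}(N_{j,w_j})\prod_{s>w_j}\{1-h_{j,s}(N_{j,s})\}.
\]
For $J\subseteq[K]$, define $N_{j,s}^J$, $f_j^J$ and $Q_J(w)=\prod_jf_j^J$ in the same way, leaving the streams in $J$ out of all counts and keeping the critical values unchanged. Then $Q_J$ is a probability distribution on records which depends only on the streams outside $J$.

Let $d_j$ be the number of streams in $J$ decided at step $j$ under $w$. Then $N_{j,w_j}=N_{j,w_j}^J+d_j$, and $N_{j,s}\ge N_{j,s}^J$ for all $s$. Since each $h_{j,s}$ is nondecreasing,
\begin{equation}\label{key}
f_j\le h_{j,w_j}(N_{j,w_j}^J+d_j)\prod_{s>w_j}\{1-h_{j,s}(N_{j,s}^J)\}.
\end{equation}
In particular, $f_j\le f_j^J$ at every step at which no member of $J$ is decided.

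Now let $H^{(k)}$ be true, take $J=\{k\}$, and condition on all other streams. Write $N_j=N_{j,w_j}^J$ for the number of other streams decided at step $j$ under $w$. For odd $j$ with $w_j>0$, let $A_j(w)$ be the event that stream $k$ is rejected at step $j$ under $w$. This event depends only on $w_1,\ldots,w_j$ and stream $k$. By independence and \eqref{valid} or \eqref{valid2},
\begin{equation}\label{cost}
P(A_j(w))\le\mu_{j,w_j}\alpha/K.
\end{equation}
The conditional contribution of stream $k$ to the FDR is
\begin{equation}\label{contrib}
E\left(\frac{1\{H^{(k)}\mbox{ rejected}\}}{R_{\bar n}\vee1}\right)
=\sum_w\ \sum_{j\ \mathrm{odd},\,w_j>0}\frac{E[1_{A_j(w)}P(w\mid X)]}{1+\sum_{i\ \mathrm{odd}}N_i}.
\end{equation}
We split the terms into two classes, writing $s=w_j$, $\mu=\mu_{j,s}$, $h=h_{j,s}$ and $m=\lceil\mu\rceil$.

\emph{Terms with $N_j\ge\mu$.} By \eqref{h}, $h(N_j+1)\le h(N_j)N_j/\mu$. On $A_j(w)$ stream $k$ is decided at step $j$ and at no other step, so \eqref{key} gives $P(w\mid X)\le Q_J(w)N_j/\mu$. By \eqref{cost}, these terms sum to at most
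\[
\frac\alpha K\sum_wQ_J(w)\frac{\sum_{j\ \mathrm{odd}}N_j}{1+\sum_{i\ \mathrm{odd}}N_i}\le\frac\alpha K.
\]

\emph{Terms with $N_j<\mu$.} Such a term vanishes unless $N_j+1=m$, and then its denominator is at least $m$. Replace the denominator by $m$ and sum over $w_{j+1},\ldots,w_{2\bar n}$. This replaces $P(w\mid X)$ by $\prod_{i\le j}f_i$, which on $A_j(w)$ is at most $h(m)\prod_{i<j}f_i^J$. Apply \eqref{cost} and sum over $w_1,\ldots,w_{j-1}$. The terms with given $j$ and $s$ then contribute at most $g_{j,s}\alpha/K$, where $g_{j,s}=\mu h(m)/m$. Since $m-1<\mu\le m\le s$,
\[
\sum_{i=m}^s\log(i/\mu)\ge\int_\mu^s\log(x/\mu)\,dx=I(s,\mu).
\]
Therefore
\begin{equation}\label{g}
g_{j,s}=\frac sm\prod_{i=m}^s\frac\mu i\le s\,e^{-I(s,\mu)},
\end{equation}
and by \eqref{cond} the second class sums to at most $\eta\alpha/K$.

So \eqref{contrib} is at most $(1+\eta)\alpha/K$. Taking expectations and summing over the true nulls proves the FDR bound. Inequality \eqref{key} holds at odd and even steps alike, so the same argument with the parities exchanged proves the FNR bound. \qed

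\subsection*{Proof of Theorem~\ref{thm:ext}}

Keep the notation above. Define a modified procedure by replacing $h_{j,s}(N)$ with $g_{j,s}$ when $N<m$. The resulting function $\tilde h$ is positive and nondecreasing, and
\begin{equation}\label{ratio}
\tilde h(N+1)/\tilde h(N)\le\min\{N\vee m,\ s\}/\mu\qquad\mbox{for all }N\ge0.
\end{equation}
Run the two procedures with the same data and the same uniform randomization variables. By \eqref{g} and \eqref{cond}, they agree at all steps with probability at least $1-2\eta$. Below, $P(w\mid X)$, $Q_J$ and all expectations refer to the modified procedure, for which \eqref{key} still holds.

(a) We may assume $c=e^\eps\alpha<1$. Fix $\bar n$ and an integer $r\ge0$. Let $\nu$ be the last $n\in\{0,\ldots,\bar n\}$ with $R_n-V_n\le r$, and put $d=\lceil\eps^{-1}\log\{(r+2)^2/\delta\}\rceil$. Call a step \emph{eligible} if it is odd, has $w_j>0$, and occurs by look $\nu$. Let $\tilde R$ be the sum of $N_{j,w_j}\vee\lceil\mu_{j,w_j}\rceil$ over the eligible steps.

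Let $J$ be a set of $d$ true nulls. Put $a_j=N_{j,w_j}^J\vee\lceil\mu_{j,w_j}\rceil$, and let $a\le\tilde R$ be the sum of the $a_j$ over the eligible steps. Then $\nu$, the $a_j$ and $a$ depend only on $w$ and the streams outside $J$, on which we condition. Assign each member of $J$ to an eligible step, with $d_j$ members at step $j$. By independence and \eqref{cost}, the probability that under $w$ all members are rejected at their assigned steps is at most $\prod_j(\mu_{j,w_j}\alpha/K)^{d_j}$. On that event, \eqref{key} and \eqref{ratio} give
\[
P(w\mid X)\le Q_J(w)\prod_j\frac{a_j(a_j+1)\cdots(a_j+d_j-1)}{\mu_{j,w_j}^{d_j}}.
\]
Multiply these two bounds and sum over assignments. By the multinomial theorem for rising factorials, the result is
\[
Q_J(w)(\alpha/K)^d\,a(a+1)\cdots(a+d-1)\le Q_J(w)(\alpha/K)^d(a+d)^d.
\]
Dividing by $(a+d)^d$ and summing over $w$ gives
\[
E\left[1\{\mbox{all of $J$ rejected by look }\nu\}\,(\tilde R+d)^{-d}\right]\le(\alpha/K)^d.
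\]
Summing over ordered $d$-tuples of distinct true nulls yields $E[\{(V_\nu-d)^+/(\tilde R+d)\}^d]\le\alpha^d$. By Markov's inequality, $V_\nu\le c\tilde R+2d$ except with probability at most $e^{-\eps d}\le\delta/(r+2)^2$.

With probability at least $1-\delta-2\eta$, this holds for all $r\ge0$ and the two procedures agree. In that case $\tilde R=R_\nu\le V_\nu+r$, so $(1-c)V_\nu\le cr+2d$. Given $n\le\bar n$, take $r=R_n-V_n$. Then $V_n\le V_\nu$, so $V_n\le cR_n+2d$. Since $r\le R_n$, letting $\bar n\to\infty$ proves (a).

(b) Let $H^{(k)}$ be true. Each member of $J_k$ is decided at most once, so \eqref{key} and \eqref{ratio} give $P(w\mid X)\le\kappa^DQ_{J_k}(w)$. Let $B(w)$ be the sum of $\mu_{j,w_j}$ over the odd steps with $w_j>0$. Given the streams outside $J_k$, stream $k$ is rejected under $w$ with probability at most $B(w)\alpha/K$. Hence $E(V_{\bar n}/B)\le\kappa^D\alpha K_0/K$, with $0/0=0$. When the two procedures agree we have $R_{\bar n}\ge B$, and otherwise the false discovery proportion is at most 1. \qed

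\subsection*{Proof of Theorem~\ref{thm:lower}}

Put $c=1-1/\bar s$ and $a=\alpha/c$, so that $a<1$. Let $s_n\le\bar s$ attain the maximum in \eqref{nec}, and write $\mu_n=\mu_{n,s_n}$ and $u_n=\mu_n\alpha/K$. Fix $\bar n$ and take $K$ large.

Make each null true with probability $\pi=1-K^{-1/2}$, independently. Given these labels, the streams are independent and each has at most one \emph{hit}. A stream has its hit at look $n\le\bar n$ with probability $u_n$ if its null is true, and with probability $\pi u_n(1/a-1)/(1-\pi)$ if it is false. For large $K$ these probabilities sum over $n$ to less than 1. The $p$-value at look $n$ is $u_n$ if the stream has a hit there, and 1 otherwise. Then \eqref{valid} holds for every labeling, so $\FDR_{\bar n}$ averaged over labelings is at most $\alpha$.

Given all the $p$-values, a stream with a hit has a true null with probability exactly $a$. For large $K$, a stream with no hit has a true null with probability at least $\pi\ge a$. The averaged FDR is therefore at least $aP(R_{\bar n}>0)$, so $P(R_{\bar n}>0)\le c$.

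By \eqref{prompt}, $R_{\bar n}>0$ whenever some look $n\le\bar n$ has at least $s_n$ hits. The numbers of hits at the various looks are multinomial with means $\pi c\mu_n$. As $K\to\infty$ they converge to independent Poisson variables $\xi_n$ with means $c\mu_n$. Hence $\prod_{n\le\bar n}P(\xi_n<s_n)\ge1/\bar s$, and so
\[
\sum_{n\le\bar n}P(\xi_n\ge s_n)\le\log\bar s.
\]
For $s\le\bar s$ we have $I(s,c\mu)\le I(s,\mu)+\bar s\log(1/c)\le I(s,\mu)+\log4$. Together with $s!\le e\,s^{s+1/2}e^{-s}$, this gives $P(\xi_n=s_n)\ge e^{-I(s_n,\mu_n)}/(4e\sqrt{\bar s})$. Let $\bar n\to\infty$. \qed

\subsection*{Proof of Lemma~\ref{lem:closed}}

Put $v=\sqrt{2L_{n,s}/s}$. Then $\mu_{n,s}/s=e^{-v-v^2/2}\ge1-v$, which is the stated lower bound. It follows that
\[
I(s,\mu_{n,s})/s=v+v^2/2-1+e^{-v-v^2/2}\ge v^2/2.
\]
Thus $se^{-I(s,\mu_{n,s})}\le se^{-L_{n,s}}=\gamma_n/\{s(s+1)\}$, and the series in \eqref{cond} is at most $\eta$.

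For monotonicity it suffices that $L_{n,s}/s$ be nonincreasing in $s$, that is, $s(L_{n,s+1}-L_{n,s})\le L_{n,s}$. For $s=1$ the left side is $\log6\le\log(2/\gamma_n)$. For $s\ge2$ it is at most $3<\log36\le L_{n,s}$.

For nonnegative $z,y,L$ we have
\begin{equation}\label{elem}
z-\sqrt{2zL}\le y\quad\Longrightarrow\quad z\le y+\sqrt{2yL}+2L,
\end{equation}
because the premise forces $\sqrt z\le\sqrt y+\sqrt{2L}$. If $N\ge1$ streams with $p_n^{(k)}\le y\alpha/K$ are active after look $n$, then \eqref{prompt} gives $y>\mu_{n,N}\ge N-\sqrt{2NL_{n,K}}$. Now apply \eqref{elem}. \qed

\subsection*{Proof of Theorem~\ref{thm:oracle}}

We treat rejections; acceptances are symmetric. For a fixed record, \eqref{adj} is the upper tail function of the sub-distribution of $Z_n$ on the event of being active. So \eqref{valid2} holds at $\theta_0$. By convexity of $\psi$, $\ell_n(\theta,\theta_0;z)\le1$ when $\theta\le\theta_0$ and $z\ge t_n\psi'(\theta_0)$. Since $p_n^{(k)}<1$ only for such $z$, \eqref{valid2} holds for all $\theta\le\theta_0$.

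The function $M_n^+$ is continuous and nondecreasing, and by convexity it is at most 1 for $z\le t_n\psi'(\theta_0)$. The set where $M_n^+\ge(1+\eps)/\alpha$ is therefore either empty, leaving nothing to prove, or of the form $[c_n,\infty)$ with $c_n>t_n\psi'(\theta_0)$.

Fix a record of the steps preceding step~\ref{st:rej} of look $n$. Let $C$ be the set of sample paths that are active under this record and have $Z_n\ge c_n$. The number $N$ of streams in $C$ is a sum of independent Bernoulli variables with mean
\[
\lambda=\sum_kP_{\theta^{(k)}}(C)\ge K\,E_{\theta_0}[M_n^+(Z_n)1_C]\ge(1+\eps)KP_{\theta_0}(C)/\alpha.
\]
By Chernoff's bound, $N\ge\lambda-\sqrt{2\lambda Y_n}$ except with probability at most $e^{-Y_n}$. At most $(K+1)^{2n}$ records can precede either decision step of look $n$. So, with probability at least $1-2\delta\sum_n\gamma_n\ge1-\delta$, this inequality and its analog for acceptances hold for all looks and all records, including the realized one. On that event, \eqref{elem} gives $\lambda\le N+\sqrt{2NY_n}+2Y_n$.

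Each stream in $C$ has $p_n^{(k)}\le P_{\theta_0}(C)\le\lambda\alpha/\{(1+\eps)K\}$. If one of them is not rejected at this step, then $\mu_{n,N}<\lambda/(1+\eps)$, since otherwise the index $N$ is flagged and all of them are rejected. By Lemma~\ref{lem:closed} and $L_{n,K}\le Y_n$,
\[
(1+\eps)(N-\sqrt{2NY_n})<N+\sqrt{2NY_n}+2Y_n.
\]
Hence $\eps N<3\sqrt{2NY_n}+2Y_n$. Since $3\sqrt2/5+2/25<1$, this forces $N<25Y_n/\eps^2$. Adding the same bound for acceptances completes the proof. \qed

\subsection*{Proof of Theorem~\ref{thm:lil}}

(a) Let $n$ be the last look with $t_n\le c\,t(\theta)/s$. Since $t_{n+1}/t_n\to1$, we have $t_n\sim c\,t(\theta)/s$. Also $L_{n,s}\sim\log n\sim\log\log t_n\sim\log\log(1/\theta)$, so $\log(1/\alpha_{n,s})\sim s^{-1}\log\log(1/\theta)$. Each signal has
\[
\log(1/p_n^{(k)})=(1+o_P(1))\,\theta^2t_n/2=(c+o_P(1))\,s^{-1}\log\log(1/\theta).
\]
Thus all signals have $p_n^{(k)}\le\alpha_{n,s}$ with probability tending to 1, and \eqref{prompt} applies.

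(b), (c) We adapt Farrell's argument. In (b), let $T$ be the sample size at the first rejection and put $d=K_1$. In (c), let $T$ be the rejection time of the single-stream test and put $d=1$. In both cases $P_0(T<\infty)\le\alpha$ under the global null. Under $P_\theta$, exactly $d$ of the streams on which $T$ depends have their means shifted by $\theta$.

Let $\theta_j=1/j!$ and $b_j=\lfloor c\,t(\theta_j)/d\rfloor$, where we may take $c>0$. Then $d\theta_j^2b_j\sim2c\log j$. The events $E_j=\{b_{j-1}<T\le b_j\}$ are disjoint for large $j$, so $P_0(E_j)\le1/j$ for infinitely many $j$. Along these $j$, the Neyman--Pearson lemma gives
\[
P_{\theta_j}(E_j)\le\Phi\left(\theta_j\sqrt{db_j}-\Phi^{-1}(1-1/j)\right)\to0,
\]
because $\Phi^{-1}(1-1/j)\sim\sqrt{2\log j}$ and $c<1$. Finally, $\theta_j\sqrt{db_{j-1}}\to0$, so the same lemma gives $P_{\theta_j}(T\le b_{j-1})\le\alpha+o(1)$. \qed

\end{document}
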